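# Guaranteed Explainability and the Quantum Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counterfactual explainability of Gao and Zhao (2024) is a probability measure in each causal model, but the data do not determine the model. What the data guarantee about a set of variables is the sharp lower bound on its total explainability. We ask which rules these bounds obey as the set varies. On general graphs they obey none except monotonicity. On transitive graphs, under a regularity condition, they are exactly, up to closure, the failure probabilities of optimal sequences of quantum measurements. In particular, they satisfy a union bound with constant 4, and the constant cannot be less than 3.19. For two variables we find the attainable region explicitly. We also show that, for some distributions, every causal model overstates one of the bounds for $K$ variables by a factor of order $\sqrt K$.

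**Keywords:** Causal attribution, Directed acyclic graph, Efron–Stein inequality, Global sensitivity analysis, Partial identification.

## 1. Introduction

When several factors are shown to be jointly responsible for an outcome, it is natural to ask which of them is responsible. In variance-based sensitivity analysis, the inequality of Efron and Stein (1981) ensures that there is an answer: the total importance of a group is at most the sum of those of its members.

Gao and Zhao (2024) carry this structure over to causally dependent variables; see also Janzing et al. (2024). In a structural equation model, let $Y'$ be the outcome recomputed after the noises of the variables in a set $S$ are redrawn. The total explainability of $S$ is
$$\xi(S)=\frac{\mathbb E(Y-Y')^2}{2\operatorname{Var}Y}.\tag{1}$$
It extends to a probability measure on their explanation algebra. Equivalently, $\xi(S)$ is the probability that $S$ meets a certain random set of variables. The Efron–Stein inequality is then the union bound.

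However, models with the same graph and the same observed distribution can give different values of (1). Without cross-world assumptions, one can only assert that $S$ explains at least $\underline\xi(S)$, the infimum over these models. We call this the *guaranteed explainability* of $S$. This article asks how much of the probability calculus survives the passage from $\xi$ to $\underline\xi$.

### 1.1 Why do the lower bounds not add up?

Two examples show that even the union bound is lost.

**Example 1.** Take the graph that Gao and Zhao use for income: roots $W_1,W_2$ point to a mediator $M$, and all three point to $Y$. Let $M$ be uniform on $\mathbb Z_8$, with $(W_1,W_2)=(0,0),(1,0),(1,1),(0,1)$ when $M\equiv0,1,2,3\pmod 4$. Given these variables, let $Y$ be normal with mean $\cos\theta$ and standard deviation $2+\sin\theta$, where $\theta=\pi M/4$. Then $\operatorname{Var}Y=5$.

By the Fréchet–Hoeffding bound, (1) is smallest when $Y=\cos\theta+(2+\sin\theta)Z$ with standard normal noise $Z$. In that case $5\xi(S)=1-\mathbb E|\bar z|^2$, where $\bar z$ is the average of $e^{i\theta}$ over the values of $W_S$ with all other noises fixed. This is an average of $2^{|S|}$ distinct vertices of a regular octagon. It is longest when the vertices are consecutive, which can be arranged for each $S$ separately. Hence
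$$\underline\xi(\{1\})=\underline\xi(\{2\})=\tfrac15\sin^2\tfrac\pi8\approx2.9\%,\qquad \underline\xi(\{1,2\})=\tfrac15\big(1-\tfrac12\cos^2\tfrac\pi8\big)\approx11.5\%.$$

**Example 2.** Let $W_1,W_2,M$ be independent fair signs and $Y=W_1M$. Suppose $W_1,W_2$ are roots and the only parent of $M$ is $X=W_1W_2$. For each value of its noise, $M$ is either $\pm1$ or $\pm X$, so $Y$ is either $\pm W_1$ or $\pm W_2$. Each alternative can hold with probability one. Thus $\underline\xi(\{1\})=\underline\xi(\{2\})=0$, while $\underline\xi(\{1,2\})=1$.

We will see that the failure in Example 1 is limited by a universal constant, and that the failure in Example 2 comes from the missing edges $W_k\to M$.

### 1.2 Towards a calculus of sharp bounds

The closest earlier result is due to Lei et al. (2026). For one exposure and no mediator, they show that the comonotone coupling attains the sharp lower bound on counterfactual heritability. Gao and Zhao (2024, Section 6) state that the comonotone model attains the lower bound for any set without "gaps" in the graph. Example 1 shows that this needs a further hypothesis. None of its three sets has a gap, and no single model can attain three values that violate the union bound.

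Sharp bounds for other attribution measures are obtained by Dawid et al. (2024), Luo et al. (2026) and Zhou and Sun (2026). Saarela and Karvanen (2026) study variance components that are point identified. These works evaluate a bound or a component for a given distribution. To our knowledge, the relations that hold among the bounds for all distributions have not been studied.

Our answer involves the quantum union bound of J. Gao (2015). It also draws on causal optimal transport, in particular the approximation by invertible adapted maps of Beiglböck et al. (2022). A related effect of missing edges was found by Cheridito and Eckstein (2023), whose graph-causal Wasserstein distance can violate the triangle inequality.

### 1.3 Overview of this article

Section 2 defines guaranteed explainability. Section 3 characterizes it as a set function, first on transitive graphs (Theorem 1) and then on general graphs (Theorem 2). Section 4 derives explicit inequalities, and Section 5 discusses what remains open. Proofs are in Appendix A.

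**Conventions.** We write $[K]=\{1,\dots,K\}$, and $-S$ for the complement of an index set $S$. All functions are Borel. Finite sets and vectors are coded as real numbers when they serve as values of a variable. Hilbert spaces are real and projections are orthogonal.

## 2. Guaranteed explainability

### 2.1 Causal models and the sharp lower bound

Let $G$ be a directed acyclic graph with vertices $V=(W_1,\dots,W_n,Y)$, in which $Y=V_{n+1}$ has no children. Let $\mathbb P$ be a distribution that factorizes according to $G$, with $0<\operatorname{Var}Y<\infty$. A *model* $\mathcal M$ for $(G,\mathbb P)$ is a system
$$V_k=f_k(V_{\mathrm{pa}(k)},E_k),\qquad k\in[n+1],$$
with independent noises $E_k$, whose solution has law $\mathbb P$. Write $\xi_{\mathcal M}(S)$ for (1) in this model. If $Y$ is standardized, then
$$1-\xi_{\mathcal M}(S)=\mathbb E[YY']=\mathbb E\big[\mathbb E(Y\mid E_{-S})^2\big].\tag{2}$$

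**Definition 1 (Guaranteed explainability).** For $S\subseteq[n]$, let $\underline\xi(S)=\inf_{\mathcal M}\xi_{\mathcal M}(S)$. For $K\le n$, the restriction of $\underline\xi$ to subsets of $[K]$ is the *profile* of $W_1,\dots,W_K$.

The numbering need not be topological, so these may be any $K$ of the variables. By (2), every profile is monotone, takes values in $[0,1]$, and vanishes at $\emptyset$.

### 2.2 Transitive graphs and regular distributions

Call a non-root explanatory variable *deterministic* if it is almost surely a function of its parents, and *free* otherwise.

**Definition 2.** The graph $G$ is *transitive* if $W_i\to W_j\to W_k$ implies $W_i\to W_k$. The distribution $\mathbb P$ is *regular* if every free variable with a child other than $Y$ has, almost surely, an atomless conditional distribution given its parents.

Transitivity holds whenever no direct effect is ruled out where an indirect one is allowed. It does not restrict the edges into $Y$. Regularity does not restrict the roots, the outcome, or the variables whose only child is $Y$. Both conditions therefore hold for every distribution on the graph of Example 1, discrete or not.

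## 3. Characterization of the profiles

If all explanatory variables are roots, the comonotone model minimizes every $\xi_{\mathcal M}(S)$ at once, and $\underline\xi$ obeys all the rules of probability. A single mediator changes this.

### 3.1 Transitive graphs

Let $f$ be a unit vector in a Hilbert space, and let $P_T$ be a projection for each nonempty $T\subseteq[K]$. A *word* $T_1,\dots,T_r$ *covers* $S$ if $S\subseteq T_1\cup\dots\cup T_r$. Put $q(\emptyset)=0$ and
$$q(S)=1-\sup\big\{\|P_{T_r}\cdots P_{T_1}f\|^2:\ T_1,\dots,T_r\text{ covers }S\big\}.\tag{3}$$

**Definition 3.** Let $\mathcal Q_K$ be the closure of the set of functions of the form (3).

In quantum mechanics, the squared norm in (3) is the probability that a system in state $f$ passes the tests $P_{T_1},\dots,P_{T_r}$ in that order. Suppose that passing $P_T$ clears the variables in $T$. Then $q(S)$ is the smallest probability of failing to clear all of $S$.

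Let $G_K$ be the transitive graph with edges $W_k\to M$ for $k\in[K]$, together with $M\to Y$ and $A\to Y$. It has one mediator $M$ and one additional root $A$. Every distribution on it is regular.

**Theorem 1 (Profiles on transitive graphs).**

*(a) If $G$ is transitive and $\mathbb P$ is regular, the profile of any $K$ explanatory variables belongs to $\mathcal Q_K$.*

*(b) Every element of $\mathcal Q_K$ is a limit of profiles of $W_1,\dots,W_K$ under finitely supported distributions on $G_K$.*

Thus a continuous non-strict inequality holds for all such profiles if and only if it holds for all functions (3). In this sense, one mediator already produces everything that any number of mediators can produce.

The reason for (a) is that a model is essentially a choice of independent coordinates for the data. Averaging over the coordinates in $T$ is a projection. Different sets favour different coordinates, so the projections need not commute. On a transitive graph the changes of coordinates can be composed, and each product of projections yields a new model. For (b), we construct a mediator on a locally tree-like space, where no model can do appreciably better than these products.

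### 3.2 General graphs

**Theorem 2 (Profiles on general graphs).**

*(a) Every monotone function $\mu:2^{[K]}\to[0,1]$ with $\mu(\emptyset)=0$ is the profile of $K$ roots under a finitely supported regular distribution on some graph.*

*(b) Suppose $G$ is not transitive and every $W_k$ is a parent of $Y$. Then there are a regular $\mathbb P$ and sets $S,T$ with $\underline\xi(S)=\underline\xi(T)=0$ and $\underline\xi(S\cup T)=1$.*

## 4. Inequalities for guaranteed explainability

### 4.1 The union bound

**Corollary 1.** *Let $G$ be transitive and $\mathbb P$ regular. For any sets $S_1,\dots,S_m$, put $\varepsilon=\sum_i\underline\xi(S_i)$. Then*
$$\underline\xi(S_1\cup\dots\cup S_m)\le4\varepsilon,$$
*and the bound improves to $4\varepsilon/(1+\varepsilon)^2$ when $\varepsilon\le1$. The constant $4$ cannot be replaced by any number below $(e^2-1)/2=3.19\ldots$, even for singletons in the graphs $G_K$.*

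So a guarantee for a group implies individual guarantees that sum to at least a quarter of it, however large the graph. Combined with Theorem 2(b), this gives a dichotomy. Among graphs in which every $W_k$ points to $Y$, a union bound with a finite constant holds for all regular distributions exactly when the graph is transitive.

### 4.2 Two variables

For $0\le a\le b\le1$, define
$$B(a,b)=1-(1-a)\Big(\sqrt{(1-a)(1-b)}-\sqrt{ab}\Big)_+^2 .$$

**Corollary 2.** *A function with values $a\le b$ on the two singletons and $c$ on $\{1,2\}$ belongs to $\mathcal Q_2$ if and only if $b\le c\le B(a,b)$. The same inequalities hold for any two sets and their union when $G$ is transitive and $\mathbb P$ is regular. The best constant in the union bound for two sets is $5/2$.*

For instance, if two variables are each guaranteed $5\%$, their joint guarantee can approach any value from $5\%$ to $23.05\%$, and no other.

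### 4.3 Conservative models

One might hope that Corollary 1 reflects a single model that comes within a constant factor of all the lower bounds. In general there is no such model.

**Corollary 3.** *If $K$ is a perfect square, there is a finitely supported distribution on $G_K$ such that every model $\mathcal M$ satisfies $\xi_{\mathcal M}(S)\ge\frac12\sqrt K\,\underline\xi(S)>0$ for some $S\subseteq[K]$.*

## 5. Discussion

These results affect how bounds should be reported. Once there is a mediator, sharp lower bounds need not fit into one Venn diagram, and inclusion–exclusion should not be applied to them. Values computed from the comonotone model, or from any other single model, are upper bounds on $\underline\xi$. They need not be lower bounds on the true explainability.

There is also a consequence for sensitivity analysis of simulators whose output is a distribution. Let $W_1,\dots,W_K$ be independent and finitely valued, and let $\mu_W$ be a distribution on $\mathbb R^d$ with finite second moment. Write $\mathsf V(\mu_W)=\inf_\nu\mathbb E\,\mathcal W_2^2(\mu_W,\nu)$ for its Wasserstein variance. On $G_K$, take $M\mid W\sim\mu_W$ and $Y=\langle M,A\rangle$, with $A$ standard normal. The multi-marginal formula of Agueh and Carlier (2011) gives $\underline\xi(S)\operatorname{Var}Y=\mathbb E\,\mathsf V(\mu_W\mid W_{-S})$. Corollary 1 then yields the dimension-free inequality
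$$\mathsf V(\mu_W)\le4\sum_{k=1}^K\mathbb E\,\mathsf V(\mu_W\mid W_{-k}).$$

Three questions remain open.

1. Theorem 1 reduces the best constant in Corollary 1 to a problem about projections, but we have only located it between $(e^2-1)/2$ and $4$.
2. Theorem 1 describes transitive graphs collectively. A particular graph may allow fewer profiles.
3. Regularity cannot be dropped from Theorem 1(a), as Appendix B shows. We do not know whether a union bound with some universal constant holds without it.

## Appendix A. Proofs

Throughout, $Y$ has mean zero and variance one.

### A.1 Proof of Theorem 1(a)

Let $F_k$ and $Q_k$ be the conditional distribution and quantile functions of $V_k$ given its parents. Define $(\mathcal U_k,\nu_k)$ to be:

- $\mathbb R$ with the law of $W_k$, if $W_k$ is a root;
- a single point, if $W_k$ is deterministic;
- $[0,1]$ with Lebesgue measure, if $W_k$ is free or $k=n+1$.

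Let $(\mathcal U,\nu)$ be the product. Given $u\in\mathcal U$, generate the variables in topological order. A root equals $u_k$, a deterministic variable is computed from its parents, and every other variable equals $Q_k(u_k\mid V_{\mathrm{pa}(k)})$. Under $\nu$ this produces the law $\mathbb P$. Let $h(u)$ be the resulting value of $Y$, so that $h$ is a unit vector in $L^2(\nu)$. Let $\Pi_S$ be the projection that integrates out the coordinates in $S$.

A *recoding* is a map $\tau:\mathcal U\to\mathcal U$ of the following form. For free $k$, the component $\tau_k$ depends only on $(e_{\mathrm{pa}(k)},e_k)$, and $\tau_k(e_{\mathrm{pa}(k)},\cdot)$ preserves Lebesgue measure for every $e_{\mathrm{pa}(k)}$. For all other $k$, $\tau_k(e)=e_k$. Recodings preserve $\nu$. We call $\tau$ *invertible* if $\sigma\circ\tau=\mathrm{id}$ almost everywhere for some recoding $\sigma$. Then $\tau\circ\sigma=\mathrm{id}$ almost everywhere too, since $\tau\sigma\tau=\tau$ and $\tau$ preserves $\nu$.

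**Lemma 1.** *We have $1-\underline\xi(S)=\sup_\tau\|\Pi_S(h\circ\tau)\|^2$, whether the supremum is over all recodings or over the invertible ones.*

*Proof.* *Step 1: from a model to a recoding.* Take any model. After changing $f_k$ on a null set of parent values, we may assume that $f_k(v_{\mathrm{pa}(k)},E_k)$ has distribution function $F_k(\cdot\mid v_{\mathrm{pa}(k)})$ for every $v_{\mathrm{pa}(k)}$.

Let $(W',Y')$ be obtained by redrawing $E_S$. Given $(W,W')$, the pair $(Y,Y')$ is a coupling of the two conditional laws of the outcome. The quantile coupling minimizes their mean squared difference. So replacing the mechanism of $Y$ by $Q_{n+1}$, with uniform noise, does not increase $\xi(S)$.

We may also replace the noise of each root by the root itself, and discard the noises of deterministic variables. This does not change the law of $(Y,Y')$. For free $k$, adjoin an independent uniform $D_k$ to $E_k$ and put
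$$U_k=(1-D_k)F_k(W_k-\mid W_{\mathrm{pa}(k)})+D_kF_k(W_k\mid W_{\mathrm{pa}(k)}).$$
For any values of the ancestors' noises, $U_k$ is uniform and $Q_k(U_k\mid W_{\mathrm{pa}(k)})=W_k$ almost surely (Rüschendorf, 2009). By transitivity, the ancestors are the parents. Generating $(E_k,D_k)$ from a single uniform variable, we obtain $Y=h(\tau(E))$ for a recoding $\tau$. By (2), $1-\underline\xi(S)$ is at most the supremum over all recodings.

*Step 2: invertible approximation.* This step adapts an idea of Beiglböck et al. (2022). Fix a recoding $\tau$ and an integer $m$. For free $k$, suppress the argument $e_{\mathrm{pa}(k)}$, and put $J(x)=\lfloor m\tau_k(x)\rfloor$ and
$$\tau^m_k(x)=J(x)/m+\mathrm{Leb}\{x'\le x:J(x')=J(x)\}.$$
Each level set $\{J=j\}$ with $j<m$ has measure $1/m$. Hence $\tau_k^m$ preserves Lebesgue measure and $|\tau^m_k-\tau_k|\le1/m$. The map
$$\iota_k(u)=\inf\big\{x\in[0,1]:\mathrm{Leb}\{x'\le x:J(x')=\lfloor mu\rfloor\}\ge u-\lfloor mu\rfloor/m\big\}$$
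satisfies $\iota_k(\tau_k^m(x))=x$ almost everywhere, so it also preserves Lebesgue measure.

Restore the suppressed argument and define $\sigma_k(u)=\iota_k(\sigma_{\mathrm{pa}(k)}(u),u_k)$ recursively, with $\sigma_k(u)=u_k$ for the other indices. By transitivity $\sigma$ is a recoding, and it inverts $\tau^m$.

Finally, $g\circ\tau^m\to g\circ\tau$ in $L^2(\nu)$ for bounded continuous $g$. As all these maps preserve $\nu$, the convergence extends by density to $g=h$. The two suprema are therefore equal.

*Step 3: from an invertible recoding to a model.* Let $E\sim\nu$ and $U=\tau(E)$, and generate $V$ from $U$. Let $k$ be free and $j\in\mathrm{pa}(k)$. Then $U_j$ equals $W_j$ if $j$ is a root, and is constant if $j$ is deterministic. If $j$ is free, regularity gives $U_j=F_j(W_j\mid W_{\mathrm{pa}(j)})$ almost surely.

By transitivity, $U_{\mathrm{pa}(k)}$ is thus almost surely a function of $W_{\mathrm{pa}(k)}$, and so is $E_{\mathrm{pa}(k)}=\sigma_{\mathrm{pa}(k)}(U)$. Consequently
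$$W_k=Q_k\big(\tau_k(E_{\mathrm{pa}(k)},E_k)\mid W_{\mathrm{pa}(k)}\big)$$
is almost surely a function of $(W_{\mathrm{pa}(k)},E_k)$. This defines a model with $1-\xi(S)=\|\Pi_S(h\circ\tau)\|^2$. ∎

**Lemma 2.** *For each $\delta>0$ there are projections $P_T$ on $L^2(\nu)$, one for each nonempty $T\subseteq[n]$, such that for all $T$ and all words,*
$$\|P_Th\|^2\ge1-\underline\xi(T)-\delta,\qquad \|P_{T_r}\cdots P_{T_1}h\|^2\le1-\underline\xi(T_1\cup\dots\cup T_r).$$

*Proof.* By Lemma 1, choose an invertible recoding $\tau^T$, with inverse $\sigma^T$, that is within $\delta$ of the supremum for $T$. Composition with $\tau^T$ is an orthogonal transformation of $L^2(\nu)$. Hence
$$P_Tg=\{\Pi_T(g\circ\tau^T)\}\circ\sigma^T$$
is a projection, and it satisfies the first inequality.

Fix a word and let $S$ be its union. Let $Z^0,\dots,Z^r$ be independent with law $\nu$. Set $U^r=Z^0$, and for $i=r,\dots,1$ set
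$$U^{i-1}=\tau^{T_i}\big(Z^i_{T_i},\,\sigma^{T_i}(U^i)_{-T_i}\big).$$
Then $U^r,\dots,U^0$ is a Markov chain with marginals $\nu$, and $\mathbb E[g(U^{i-1})\mid U^i]=(P_{T_i}g)(U^i)$. Therefore
$$\mathbb E[h(U^0)\mid Z^0]=(P_{T_r}\cdots P_{T_1}h)(Z^0).$$

For $k\in S$, let $E_k=Z^i_k$, where $i$ is the smallest index with $k\in T_i$. For $k\notin S$, let $E_k=Z^0_k$. So $E_k$ is the last value drawn afresh in coordinate $k$. Let $X$ collect all other coordinates of $Z^0,\dots,Z^r$. Then $E\sim\nu$ is independent of $X$, and $Z^0$ is a function of $(X,E_{-S})$.

For fixed $X=x$, the map $\tau_x:E\mapsto U^0$ is a recoding. Indeed, by transitivity, each $U^i_k$ depends only on the coordinates of $Z^0,\dots,Z^r$ indexed by $\mathrm{pa}(k)\cup\{k\}$. Once those indexed by $\mathrm{pa}(k)$ are fixed, $U^0_k$ is the image of $E_k$ under a composition of measure-preserving maps. These maps are identities unless $k$ is free. Jensen's inequality and Lemma 1 now give
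$$\|P_{T_r}\cdots P_{T_1}h\|^2\le\mathbb E\big[\mathbb E\{h(U^0)\mid X,E_{-S}\}^2\big]=\mathbb E\|\Pi_S(h\circ\tau_X)\|^2\le1-\underline\xi(S).\qquad∎$$

Let $q$ be the function (3) for $f=h$ and these projections with $T\subseteq[K]$. The second inequality and the monotonicity of $\underline\xi$ give $q(S)\ge\underline\xi(S)$. The one-letter word $S$ gives $q(S)\le\underline\xi(S)+\delta$. Letting $\delta\to0$ proves Theorem 1(a). ∎

### A.2 Proof of Theorem 1(b)

It suffices to approximate a function $q$ of the form (3), defined on a Hilbert space $H$. Fix $\eta\in(0,1)$. For each nonempty $S$, choose a covering word whose squared norm in (3) is at least $1-q(S)-\eta$. We may assume that its consecutive letters differ. Let $r_0$ bound the lengths of these words. Choose, in this order, $\rho\in(0,1)$ and integers $R,p,L$ with
$$\rho^{2r_0}\ge1-\eta,\qquad R\ge2r_0,\quad\rho^R\le\eta,\qquad p\ge\max(4r_0/\eta,\,K/\eta^2),\qquad L=Rp^{2K}.$$

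Let $\Gamma_T$ be a copy of the subgroup $\mathbb Z_p^T$ of $\mathbb Z_p^K$. Let $\mathbb F$ be the free product of the $\Gamma_T$ over nonempty $T\subseteq[K]$, and let $\phi:\mathbb F\to\mathbb Z_p^K$ be the homomorphism that adds up the letters. Each $g\ne1$ has a unique reduced form $\gamma_1\cdots\gamma_r$, with $0\ne\gamma_i\in\Gamma_{T_i}$ and $T_i\ne T_{i+1}$. Put
$$|g|=r,\qquad P(g)=P_{T_1}\cdots P_{T_r},\qquad\psi(g)=\langle f,P(g)f\rangle,$$
with $|1|=0$ and $P(1)=I$.

The next lemma combines two known ideas: free products of positive definite functions (Bożejko, 1986) and approximation by finite representations (Lubotzky and Shalom, 2004). We prove the form that we need.

**Lemma 3.** *There are a finite set $\Lambda$ with a right action of $\mathbb F$, and unit vectors $v_0(\lambda)$ in a Euclidean space, such that*
$$|\langle v_0(\lambda),v_0(\lambda g)\rangle-\psi(g)|\le\eta\qquad\text{for all }\lambda\in\Lambda\text{ and }|g|\le R.$$

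*Proof.* *Step 1: a representation.* Let $j_y$ embed $H$ as the summand indexed by $y$ in $\bigoplus_{y\in\mathbb F}H$. Put $J_1=j_1$. If $y=x\gamma$, where $\gamma\in\Gamma_T$ is the last letter of the reduced form of $y$, put
$$J_y=J_xP_T+j_y(I-P_T).$$
The range of $J_y$ lies in the summands indexed by prefixes of $y$, and by induction $J_y$ is an isometry.

We claim that $J_z^*J_y=P(z^{-1}y)$. List $\mathbb F$ by nondecreasing length and induct on the later of the two elements. Taking adjoints if necessary, assume that $z$ precedes $y=x\gamma$. Then $y$ is not a prefix of $z$, so
$$J_z^*J_y=J_z^*J_xP_T=P(z^{-1}x)P_T.$$
For the same reason, the reduced form of $z^{-1}y$ ends in a letter of $\Gamma_T$. The reduced form of $z^{-1}x$ is obtained by changing or deleting that letter. In both cases $P(z^{-1}x)P_T=P(z^{-1}y)$, which proves the claim.

It follows that $\pi(g)J_xf=J_{gx}f$ defines an orthogonal representation on the closed span of the vectors $J_xf$. The unit vector $v=J_1f$ satisfies $\langle v,\pi(g)v\rangle=\psi(g)$.

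*Step 2: finite dimension.* Let $H'$ be the span of $\{\pi(g)v:|g|\le R+1\}$. Its subspace spanned by $\{\pi(\gamma g)v:\gamma\in\Gamma_T,\ |g|\le R\}$ is $\Gamma_T$-invariant. Let $\Gamma_T$ act by $\pi$ on this subspace, and trivially on its orthogonal complement in $H'$. These actions define a representation $\pi'$ of $\mathbb F$ on $H'$. By induction on length, $\pi'(g)v=\pi(g)v$ for $|g|\le R$.

*Step 3: a finite set.* Partition the orthogonal group of $H'$ into finitely many cells of diameter at most $\eta/(2R)$ in operator norm. Choose a representative of each cell. For a Haar-distributed element $o$, its *$T$-pattern* is the function on $\Gamma_T$ that sends $\gamma$ to the cell of $o\pi'(\gamma)$. The law of this pattern is invariant under translation by $\Gamma_T$. The law of its value at $0$ does not depend on $T$.

These statements are homogeneous linear equations with integer coefficients in the weights of the patterns of positive probability. They have a positive real solution, and hence a positive integer solution. Take each $T$-pattern with that multiplicity. This gives a finite set $\Lambda_T$ on which $\Gamma_T$ acts by translation. Identify all the $\Lambda_T$ with one set $\Lambda$, by bijections that preserve the value at $0$. Then $\mathbb F$ acts on $\Lambda$ on the right.

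Let $o(\lambda)$ be the representative of the cell that $\lambda$ assigns to $0$. Every pattern used is the pattern of some group element, so $\|o(\lambda\gamma)-o(\lambda)\pi'(\gamma)\|\le\eta/R$ for each letter $\gamma$. Hence $\|o(\lambda g)-o(\lambda)\pi'(g)\|\le\eta$ for $|g|\le R$. Take $v_0(\lambda)=o(\lambda)v$. ∎

**The distribution.** A free product of finite groups is residually finite (Gruenberg, 1957). So $\mathbb F$ has a finite quotient $\bar{\mathbb F}$ in which every $g$ with $0<|g|\le L$ is nontrivial. Let $\mathbb F$ act diagonally, on the right, on $\Omega_0=\Lambda\times\bar{\mathbb F}\times\mathbb Z_p^K$. For $\omega\in\Omega_0$, let $v_0(\omega)$ be the vector attached to its first coordinate, and let $w(\omega)$ be its last coordinate. Thus $w(\omega g)=w(\omega)+\phi(g)$.

Form a bipartite graph $\mathcal B$. On one side are the elements of $\Omega_0$. On the other is a *hub of type $T$* for each $T$ and each $\Gamma_T$-orbit. An edge $e(\omega,T)$ joins $\omega$ to its hub of type $T$. A path from $\omega$ to $\omega'$ through hubs of types $T_1,\dots,T_r$ spells a reduced element $g$, with letters of these types, such that $\omega'=\omega g$. In particular, every cycle contains more than $L$ hubs.

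To make distant points nearly orthogonal, we pass to a mod 2 homology cover, following Arzhantseva et al. (2012). Let $\mathbb F$ act on pairs $(\omega,z)$, where $z$ is a set of edges, by
$$(\omega,z)\gamma=\big(\omega\gamma,\ z+e(\omega,T)+e(\omega\gamma,T)\big),\qquad\gamma\in\Gamma_T.$$
Here $+$ is symmetric difference. Let $\Omega$ be one orbit. For $x=(\omega,z)$ and $x'=(\omega',z')$ in $\Omega$, put $w(x)=w(\omega)$ and $d(x,x')=|z+z'|/2$. Then $d(x,xg)\le|g|$.

The edge set $z+z'$ has odd degree exactly at $\omega$ and $\omega'$, or nowhere if they coincide. If $d(x,x')\le R$, this set contains no cycle. It is then a path from $\omega$ to $\omega'$ through $d(x,x')$ hubs.

The kernel $\rho^{d(x,x')}$ is positive semidefinite, being a product over edges of the $2\times2$ kernels with diagonal $1$ and off-diagonal $\sqrt\rho$. Hence there are unit vectors $v(x)$ in a Euclidean space with
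$$\langle v(x),v(x')\rangle=\rho^{d(x,x')}\langle v_0(\omega),v_0(\omega')\rangle.\tag{4}$$

Let $M$ be uniform on $\Omega$ and $W=w(M)$. Let $A$ be an independent vector of independent fair signs, and put $Y=\langle v(M),A\rangle$. Each $g$ maps the fibre $\Omega^a=\{x\in\Omega:w(x)=a\}$ bijectively onto $\Omega^{a+\phi(g)}$. So $W$ is uniform on $\mathbb Z_p^K$, and the distribution factorizes according to $G_K$.

In any model, write $M(a)$ for the mediator when $W=a$. It lies in $\Omega^a$ almost surely. If $W'$ is $W$ with the coordinates in $S$ redrawn, (2) gives
$$1-\xi_{\mathcal M}(S)=\mathbb E\langle v(M(W)),v(M(W'))\rangle.\tag{5}$$
We show that $|\underline\xi(S)-q(S)|\le4\eta$ for every nonempty $S\subseteq[K]$.

**Upper bound.** Let $T_1,\dots,T_r$ be the word chosen for $S$, and let $S'\supseteq S$ be its union. The noise of $M$ consists of the following independent draws for each $a\in\mathbb Z_p^K$:

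- a uniform point $x_a\in\Omega^a$;
- an element $g_a=\gamma_r\cdots\gamma_1$, where $(\gamma_i)$ is uniform among the tuples in $\prod_i\Gamma_{T_i}$ with sum $(a_{S'},0_{-S'})$.

Set $M(a)=x_{(0_{S'},a_{-S'})}\,g_a$. This is uniform on $\Omega^a$, so it defines a model.

Redraw $W_{S'}$. The new mediator is the old one multiplied by
$$g=g_W^{-1}g_{W'}=\gamma_1^{-1}\cdots\gamma_{r-1}^{-1}\,(\gamma_r^{-1}\gamma_r')\,\gamma'_{r-1}\cdots\gamma_1'.$$
The event $W=W'$ has probability at most $1/p$. Outside it, $(\gamma_i)$ and $(\gamma_i')$ can be coupled to agree with two independent uniform elements of $\prod_i\Gamma_{T_i}$. For such elements, each of the $2r-1$ displayed letters vanishes with probability at most $1/p$.

So with probability at least $1-2r/p$, the displayed form is reduced, and $\psi(g)=\|P_{T_r}\cdots P_{T_1}f\|^2$. On this event, Lemma 3 and (4) show that the inner product in (5) is at least $\psi(g)-2\eta$. Otherwise it is at least $-1$. Hence
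$$1-\xi_{\mathcal M}(S')\ge(1-q(S)-\eta)-2\eta-4r/p.$$
This gives $\underline\xi(S)\le\xi_{\mathcal M}(S')\le q(S)+4\eta$.

**Lower bound.** Take any model, and condition on $W_{-S}$ and the noise of $M$. As $W_S$ ranges over $a\in\mathbb Z_p^S$, the mediator takes $N=p^{|S|}$ values $x_a=(\omega_a,z_a)$, with $w(\omega_a)_S=a$. By (5), it suffices to show that the average of $\langle v(x_a),v(x_b)\rangle$ over all pairs is at most $1-q(S)+4\eta$.

Call $(a,b)$ *close* if $d(x_a,x_b)\le R$. Every other pair has inner product at most $\rho^R\le\eta$. Let $\mathcal T$ be the subgraph of $\mathcal B$ formed by the points $\omega_a$ and the paths $z_a+z_b$ of the close pairs. It has at most $RN^2\le L$ hubs, so it is a forest.

There is a set $C$ of at most $1/\eta$ vertices such that each component of $\mathcal T-C$ contains at most $\eta N$ of the points $\omega_a$. To find it, root each tree. Repeatedly choose a deepest vertex whose remaining subtree contains more than $\eta N$ of the points, add it to $C$, and delete that subtree.

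Call $a$ *bad* if, for some $c\in C$ and $k\in S$, the forest joins $\omega_a$ to $c$ by a path on which no hub has a type containing $k$. This includes $c$ itself if it is a hub. The coordinate $w_k$ is constant on the neighbours of any hub whose type omits $k$. So for fixed $c$ and $k$, all such $a$ have the same value of $a_k$. The fraction of bad indices is therefore at most $K/(\eta p)\le\eta$.

Suppose $(a,b)$ is close, neither index is bad, and the path from $\omega_a$ to $\omega_b$ meets $C$ at $c$. Let $g$ be the element spelled by this path. Split the product $P(g)$ at $c$, using $P_T=P_T^2$ if $c$ is a hub of type $T$. This gives $\psi(g)=\langle y_a,y_b\rangle$. Here $y_a$ is obtained from $f$ by applying, in order, the projections of the hubs from $\omega_a$ to $c$, and likewise for $y_b$.

Since neither index is bad, both of these words cover $S$. By (3), $\|y_a\|^2$ and $\|y_b\|^2$ are at most $1-q(S)$. Lemma 3 and (4) then give $\langle v(x_a),v(x_b)\rangle\le1-q(S)+\eta$.

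Every remaining close pair either contains a bad index or lies within one component of $\mathcal T-C$. Such pairs form a fraction at most $3\eta$ of all pairs, and their inner products are at most $1$. The average is thus at most $1-q(S)+4\eta$. As $\eta$ was arbitrary, Theorem 1(b) follows. ∎

### A.3 Proof of Theorem 2

Both parts use the sign-flipping device in Table 2 of Gao and Zhao (2024). The indexing in (a) follows the secret sharing scheme of Ito et al. (1987).

(a) First suppose that $\mu$ takes only the values $0$ and $1$. Then $\mathcal D=\{T:\mu(T)=0\}$ contains $\emptyset$ and is closed under taking subsets. Let the root $W_k$ consist of independent fair signs $b_{k,T}$, one for each $T\in\mathcal D$ with $k\notin T$. Put $B_T=\prod_{k\notin T}b_{k,T}$.

For each nonempty $T\in\mathcal D$, add the deterministic variable $X_T=B_TB_\emptyset$ and an independent fair sign $M_T$ whose only parent is $X_T$. Let $Y=B_\emptyset\prod_TM_T$. This distribution is regular.

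In any model, once its noise is fixed, $M_T$ equals $\pm1$ or $\pm X_T$. So $Y$ is, up to a fixed sign, the product of an odd number of the $B_T$ with distinct indices. If $S\notin\mathcal D$, then $S\not\subseteq T$ for all $T\in\mathcal D$. Each $B_T$ then contains a sign $b_{k,T}$ with $k\in S$ that appears in no other factor. Thus $\mathbb E(Y\mid E_{-S})=0$ and $\underline\xi(S)=1$.

If $S\in\mathcal D$, use fair signs as noises. Take $M_T=X_TE_T$ for $T=S$, and $M_T=E_T$ otherwise. Then $Y=B_S\prod_TE_T$ does not involve $W_S$, so $\underline\xi(S)=0$.

In general, $\mu(S)=\int_0^1\mathbf 1\{\mu(S)\ge t\}\,dt$ is a finite convex combination $\sum_j\lambda_j\mu_j(S)$ of functions of the kind just treated. Carry out the constructions independently. Let $W_k$ collect its signs from all of them, and set $Y=\sum_j\sqrt{\lambda_j}\,Y_j$. In every model, the pairs $(Y_j,Y_j')$ are centred and independent across $j$. So $\xi(S)=\sum_j\lambda_j\xi_j(S)$, and the terms can be minimized separately.

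(b) Choose $W_i\to W_j\to W_k$ with no edge $W_i\to W_k$. Let all explanatory variables be independent and uniform on $(-1,1)$, and let $Y=\operatorname{sign}(W_iW_k)$. Put $S=\{i\}$ and $T=[n]\setminus\{i,k\}$.

The model with $W_l=E_l$ for all $l$ has $\xi(T)=0$. Change two of its equations to $W_j=\operatorname{sign}(W_i)E_j$ and $W_k=\operatorname{sign}(W_j)E_k$. The distribution is unchanged, and now $Y=\operatorname{sign}(E_jE_k)$. So this model has $\xi(S)=0$.

In any model, $(E_k,E_{n+1})$ is independent of $(W_i,W_{\mathrm{pa}(k)})$, and $W_i$ is independent of $W_{\mathrm{pa}(k)}$. Hence $W_i$ is independent of $(W_k,E_k,E_{n+1})$. It follows that $\mathbb E(Y\mid E_k,E_{n+1})=0$, that is, $\xi(S\cup T)=1$. ∎

### A.4 Proof of Corollary 1

We use the quantum union bound of J. Gao (2015), in the form given by O'Donnell and Venkateswaran (2021, Section 1 and Remark 1.6). Let $f$ be a unit vector and $P_1,\dots,P_m$ be projections on a separable Hilbert space. If $\varepsilon'=\sum_i(1-\|P_if\|^2)\le1$, then
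$$1-\|P_m\cdots P_1f\|^2\le\frac{4\varepsilon'}{(1+\varepsilon')^2}.$$
For $\varepsilon<1$, apply this to the projections $P_{S_i}$ of Lemma 2 and let $\delta\to0$. For $\varepsilon\ge1$ there is nothing to prove.

For the lower bound on the constant, fix $0<c<1/(K-1)$. Take unit vectors $u_1,\dots,u_K$ with pairwise inner products $-c$. Let $f$ be their normalized sum, so that $\langle f,u_k\rangle=s>0$ for all $k$. Let $P_{\{k\}}$ project onto $u_k^\perp$, and let $P_T=0$ for $|T|\ge2$. Then $q(\{k\})=s^2$.

For a vector $g$, write $d_j=\langle g,u_j\rangle$. Applying $P_{\{k\}}$ lowers $\|g\|^2$ by $d_k^2$, sets $d_k$ to zero, and adds $cd_k$ to every other $d_j$. Starting from $f$, all the $d_j$ therefore stay nonnegative. The indices not yet used share a common value of $d_j$. This value is multiplied by $1+c$ whenever a new index is used, and it does not decrease when an old one is repeated. Hence
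$$q([K])\ge s^2\sum_{t=0}^{K-1}(1+c)^{2t}.$$
As $c\uparrow1/(K-1)$ and then $K\to\infty$, the resulting lower bound on $q([K])/\sum_kq(\{k\})$ tends to $\int_0^1e^{2x}dx=(e^2-1)/2$. Theorem 1(b) transfers this ratio to profiles. ∎

### A.5 Proof of Corollary 2

Write $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. Then $1-B(a,b)=\cos^2\alpha\,(\cos(\alpha+\beta))_+^2$.

*Necessity.* Suppose $\|Pf\|=\cos\alpha$ and $\|P'f\|=\cos\beta$, with $\alpha+\beta<\pi/2$. The vectors $Pf$ and $P'f$ make angles $\alpha$ and $\beta$ with $f$, so the angle between them is at most $\alpha+\beta$. Thus $\|P'Pf\|\ge\cos\alpha\cos(\alpha+\beta)$. Lemma 2, with $\delta\to0$, gives $c\le B(a,b)$ for any two sets and their union. Monotonicity gives $b\le c$. Both inequalities pass to $\mathcal Q_2$ by Theorem 1(b).

*Sufficiency.* Choose unit vectors $u_1,u_2$ at angles $\alpha,\beta$ from $f$, with $\langle u_1,u_2\rangle=(\cos(\alpha+\beta))_+$. This is possible because the value lies in $[\cos(\alpha+\beta),\cos(\alpha-\beta)]$. Let $u_{12}=\sqrt{1-c}\,f+\sqrt c\,e$, where $e$ is a unit vector orthogonal to $f,u_1,u_2$. Let $P_T$ project onto the line through $u_T$.

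A word containing the letter $\{1,2\}$ has squared norm at most $1-c$. A word containing both singletons and no other letter has squared norm at most $1-B(a,b)\le1-c$. The one-letter words give $1-a$, $1-b$ and $1-c$. So $q$ takes the values $a,b,c$.

Finally, $B(a,b)\le a+(\sqrt a+\sqrt b)^2\le\frac52(a+b)$, and $B(a,a)/(2a)\to5/2$ as $a\to0$. ∎

### A.6 Proof of Corollary 3

Let $K=m^2$, and split $[K]$ into blocks $C_1,\dots,C_m$ of size $m$. The function $\ell(S)=\max_j|S\cap C_j|$ is monotone and subadditive. Take independent events with probabilities $e^{-t\ell(T)}$, one for each nonempty $T$. Let $P_T$ multiply by the indicator of the corresponding event, and let $f=1$. Then $q(S)=1-e^{-t\ell(S)}$.

Call $D$ a *transversal* if it contains exactly one element of each block. Taking $t$ small and applying Theorem 1(b), we obtain a distribution with $\underline\xi(C_j)\ge0.9\,m\,\underline\xi(D)>0$ for all blocks and transversals.

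In any model, $\xi_{\mathcal M}(S)=\Pr(\mathcal R\cap S\ne\emptyset)$ for a random set $\mathcal R$ (Gao and Zhao, 2024). If $\mathcal R$ meets $J$ blocks, a uniformly random transversal meets $\mathcal R$ with probability at least $1-(1-1/m)^J\ge(1-1/e)J/m$. So some transversal $D$ satisfies
$$\xi_{\mathcal M}(D)\ge\frac{1-1/e}{m}\sum_j\xi_{\mathcal M}(C_j)\ge0.9(1-1/e)\,m\,\underline\xi(D)\ge\frac m2\,\underline\xi(D).\qquad∎$$

## Appendix B. The role of regularity

Consider the transitive graph with edges $W_1,W_2\to X$ and $W_1,W_2,X\to M$, with a further root $A$, and with all variables pointing to $Y$. Let $W_1$ be uniform on $\{0,1\}$ and $W_2$ uniform on $\{1,2,3\}$. Let $X=1$ if $W_1=0$ and $W_2\ne3$, and let $X$ be a fair sign otherwise. Let $M$ and the two components of $A=(A_1,A_2)$ be independent fair signs. For $W_2=1,2,3$, set
$$Y=MA_1,\qquad Y=MA_2,\qquad Y=M(A_1+XA_2)/\sqrt2,$$
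respectively. This distribution is not regular, because $X$ is discrete. The model that uses each fair sign as its own noise shows that $\underline\xi(\{1\})=0$.

In any model, let $\bar Y_w$ be the average of the outcome over $W_2$ when $W_1=w$, with all other noises fixed. Let $s_w^2$ be the supremum of $\mathbb E\bar Y_w^2$ over models. The mechanisms for $w=0$ and $w=1$ can be chosen separately, so
$$1-\underline\xi(\{2\})=\frac{s_0^2+s_1^2}2,\qquad1-\underline\xi(\{1,2\})\le\Big(\frac{s_0+s_1}2\Big)^2.$$
Writing $M_i$ and $X_i$ for the values at $(W_1,W_2)=(w,i)$, we have
$$9\,\mathbb E\bar Y_w^2=3+\sqrt2\,\mathbb E[M_3(M_1+X_3M_2)].$$

For $w=1$, take $X_1=X_2=X_3$, $M_1=M_3=E_M$ and $M_2=X_2E_M$. This gives $9s_1^2\ge3+2\sqrt2$. For $w=0$, the pair $(M_1,M_2)$ depends only on the noise of $M$, so it is independent of $X_3$. Then $M_1+X_3M_2$ vanishes with probability $1/2$, and $9s_0^2\le3+\sqrt2$.

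Thus $s_0\ne s_1$, and $\underline\xi(\{1,2\})>\underline\xi(\{2\})$. Since $B(0,b)=b$, Corollary 2 shows that this profile lies outside $\mathcal Q_2$.
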